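# The best guaranteed efficiency of Hyvärinen scoring rules for replicated Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching fits a Gaussian model without its normalising constant, at a cost in efficiency that varies with the model and with the way the data are represented. We ask how much efficiency can be guaranteed, before the model is chosen, from $n$ independent series of length $T$. We allow every proper scoring rule that is quadratic in the precision matrix. This includes the Hyvärinen score of the full data or of a sufficient statistic, in any coordinates and with any weights.

No such rule guarantees more than $(n+2)/(n+T+1)$. An affine-invariant Hyvärinen score, whose efficiency we compute exactly, attains this bound up to $O\{1/(n+T)\}$. It does so over all models when $n\le T+3$, and for every $n$ over models whose parameter has a bounded scale component. When all models are allowed and $T/n\to0$, the smallest possible loss of efficiency is asymptotic to $2(T-1)(T+2)/(nT)$. For $n=200$ and $T=50$, the affine score is at least 75% efficient in every model, and no quadratic rule can guarantee 81%.

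## 1 Introduction

The Gaussian likelihood contains a determinant that must be recomputed at every parameter value. The score matching method of Hyvärinen (2005) [15] avoids it. The method is not unique, since the estimator changes with the statistic being scored and with the coordinates in which that statistic is written.

For $n$ independent series of length $T$, Dawid and Musio (2014) [9] suggested scoring the Wishart sufficient statistic. Columbu, Mameli, Musio and Dawid (2019) [7] compared this *matrix* Hyvärinen score with the *total* Hyvärinen score of the individual series. In their simulations both behave reasonably for a moving average. For an autoregression with coefficient $0.9$, their efficiencies fall to 3% and 7% respectively. Those authors found no general principle to predict the loss in a new model. This leads to our question: *if the version of the Hyvärinen score must be chosen before the model, what efficiency can be guaranteed?*

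Existing results on efficiency concern a given model. Forbes and Lauritzen (2015) [10] showed that score matching coincides with maximum likelihood when the precision matrices span a Jordan algebra. Koehler *et al.* (2023) [17] bounded its variance by isoperimetric constants of the true distribution, and Qin and Risteski (2024) [19] extended such bounds to weighted scores. Recently, Nagai and Yano (2026) [18] gave conditions for score matching to be efficient, and Bailly *et al.* (2026) [2] constructed Stein moment estimators for the Wishart distribution. We know of no earlier bound that holds for all versions of the score at once.

We show that the answer is essentially $n/(n+T)$. The rule that attains it is equivalent to the criterion $\operatorname{tr}\{(\Omega\widehat\Sigma-I)^2\}$, where $\Omega$ is the model precision matrix and $\widehat\Sigma$ is the sum-of-squares matrix divided by $n+T+1$. Such criteria are classical in covariance structure analysis, where they are known to be efficient for fixed $T$ as $n\to\infty$: see Browne (1974) [5] and Swain (1975) [20]. The divisor is familiar from covariance estimation under quadratic loss (Haff (1980) [12]). Our contribution is the exact efficiency of this rule for all $n$ and $T$, together with the matching impossibility results. The latter use the higher-order information bounds of Bhattacharyya (1946) [4], read as differential inequalities in the manner of Hodges and Lehmann (1951) [14].

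Section 2 defines quadratic scoring rules and their guaranteed efficiency. Section 3 states the results, and Section 4 evaluates them for the design of [7]. Section 5 concludes. Proofs are given in the Appendices.

## 2 Scoring rules

Let the rows of the $n\times T$ matrix $Y$ be independent $N(0,\Sigma)$ vectors, with $T\ge2$. Put $\Omega=\Sigma^{-1}$ and $S=Y'Y$. We write $\|\cdot\|$ for the Frobenius norm and $E_{ij}$ for the matrix units.

A *quadratic rule* is a loss function
$$Q(Y,\Omega)=\tfrac12a_Y(\Omega,\Omega)-b_Y(\Omega),$$
where $a_Y$ is a symmetric bilinear form and $b_Y$ a linear form on the symmetric matrices. Both may depend on $Y$ in any measurable way. Terms free of $\Omega$ are dropped throughout. The rule is *proper* if $a_Y$ and $b_Y$ are integrable under every $\Omega$, and $\mathrm E_{\Omega_0}Q(Y,\Omega)$ is minimised at $\Omega=\Omega_0$ for every $\Omega_0$.

### 2.1 Examples of quadratic rules

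For a density $q$ and a field $D$ of positive semidefinite weights, the weighted Hyvärinen score is
$$\operatorname{div}(D\nabla\ln q)+\tfrac12\langle\nabla\ln q,D\nabla\ln q\rangle; \tag{1}$$
see Dawid and Lauritzen (2005) [8] and Barp *et al.* (2019) [3]. If $q$ is the density of $Y$ or of a sufficient statistic, in any coordinates, then $\nabla\ln q$ is affine in $\Omega$. Hence (1) is a quadratic rule, proper whenever the usual integration by parts is valid. The total and matrix scores of [7] are
$$\mathrm{HT}=\tfrac12\operatorname{tr}(\Omega S\Omega)-n\operatorname{tr}\Omega,\qquad \mathrm{HW}=\tfrac18\|\Omega-(n-T-1)S^{-1}\|^2 .$$

Now apply (1) to $Y$, with $D$ the operator of right multiplication by $S$. Here $\nabla\ln q=-Y\Omega$ and $\operatorname{div}(Y\Omega Y'Y)=(n+T+1)\operatorname{tr}(\Omega S)$. We obtain the *affine Hyvärinen score*
$$\mathrm{HA}(Y,\Omega)=\tfrac12\operatorname{tr}(\Omega S\Omega S)-(n+T+1)\operatorname{tr}(\Omega S). \tag{2}$$
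It is unchanged by any invertible linear transformation of the series and the model together. It uses the model only through $Y\Omega Y'$ and, unlike HW, is defined when $n<T$.

### 2.2 Efficiency and guaranteed efficiency

Consider a model $\lambda\mapsto\Omega(\lambda)$ with scalar parameter, passing through $\Omega$ with derivative $A\ne0$. The estimating function of a proper quadratic rule is
$$U_A(\Omega)=a_Y(A,\Omega)-b_Y(A).$$
Its sensitivity is $K_\Omega(A,A)$, where $K_\Omega=\mathrm E_\Omega a_Y$, and its variability is $J=\mathrm E_\Omega U_A(\Omega)^2$. Propriety implies that $K_\Omega$ is positive semidefinite and that $\mathrm E_\Omega U_A(\Omega)=0$. Since $U_A$ is affine in $\Omega$, it follows that
$$\mathrm E_{\Omega_0}U_A(\Omega)=K_{\Omega_0}(A,\Omega-\Omega_0). \tag{3}$$

The Fisher information is $F=\frac n2\operatorname{tr}\{(\Sigma A)^2\}$. The *efficiency*, in the sense of Godambe (1960) [11], is
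$$e_Q(\Omega,A)=\frac{K_\Omega(A,A)^2}{JF}\le1,$$
taken to be zero if $J$ is zero or infinite. It is the asymptotic relative efficiency obtained by summing the rule over independent copies of $Y$. Its meaning for a single large $Y$ is the subject of Section 3.3.

The *scale index*
$$r(\Omega,A)=\frac{\{\operatorname{tr}(\Sigma A)\}^2}{\operatorname{tr}\{(\Sigma A)^2\}}\in[0,T]$$
measures how far $\lambda$ acts as an overall scale. A pure scale parameter has $r=T$. The coefficient $\phi$ of an AR(1) model with known innovation variance has
$$r=\frac{2\phi^2}{2\phi^2+(T-1)(1-\phi^2)}<1 .$$

For $1\le\rho\le T$, define the *guaranteed efficiency* of $Q$ and its best possible value by
$$g_\rho(Q)=\inf\{e_Q(\Omega,A):r(\Omega,A)\le\rho\},\qquad e^*_\rho(n,T)=\sup_Qg_\rho(Q).$$
The supremum is over all proper quadratic rules. The choice $\rho=T$ admits every model.

## 3 Gaussian models for $n$ independent time series

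### 3.1 The affine Hyvärinen score

The efficiency of (2) depends on the model only through the scale index.

**Theorem 1.** *For all $n\ge1$, the rule HA is strictly proper and*
$$e_{\mathrm{HA}}(\Omega,A)=\frac{(n+1+r)^2}{(n+1)(n+T+3)+4+(3n+T+3)r}. \tag{4}$$
*In any model $\Sigma=\sigma^2\Gamma(\lambda)$ with $\sigma^2$ unknown, $\lambda$ a vector and nonsingular Fisher information, the $\lambda$-block of the inverse Godambe information is exactly $1/e_0$ times that of the inverse Fisher information, where*
$$e_0=\frac{(n+1)^2}{(n+1)(n+T+3)+4}.$$

Thus neither long memory nor a root near the unit circle affects the efficiency for $\lambda$ when $\sigma^2$ is unknown.

### 3.2 The best guaranteed efficiency

Our main result says that the loss in Theorem 1 cannot be removed by any other choice of statistic, coordinates or weights.

**Theorem 2.** *Every proper quadratic rule satisfies*
$$\inf_\Omega e_Q(\Omega,E_{11})\le\frac{n+2}{n+T+1}. \tag{5}$$
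*Moreover, for $1\le\rho\le T$,*
$$\frac{n+1}{n+T+5}-\frac{\rho\,\mathbf 1\{n>T+3\}}{n+T+3}\le g_\rho(\mathrm{HA})\le e_\rho^*(n,T)\le\frac{n+2}{n+T+1}. \tag{6}$$
*As $n\to\infty$, uniformly in $T$, we also have $g_T(\mathrm{HA})\ge\{0.937-o(1)\}\,n/(n+T)$.*

Hence
$$e^*_\rho(n,T)=\frac n{n+T}+O\Big(\frac1{n+T}\Big)$$
whenever $n\le T+3$ or $\rho$ is bounded. The proof also shows that $g_\rho(\mathrm{HT})=g_\rho(\mathrm{HW})=0$.

The models behind (5) are not stationary. A stationary model suffices if the rule is *orthogonally invariant*, meaning that $Q(YO,O'\Omega O)=Q(Y,\Omega)$ for every orthogonal $O$. The rules HT, HW and HA all have this property.

**Theorem 3.** *If the proper quadratic rule $Q$ is orthogonally invariant, then for every $\Omega$,*
$$e_Q(\Omega,I)\le\frac{n+1+r}{n+T+1},\qquad r=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}(\Sigma^2)}.$$

For example, let $\Omega(\lambda)=L+\lambda I$, with $L$ the Laplacian of the cycle on $T\ge3$ points. This is the circular AR(1) model with $\lambda=(1-\phi)^2/\phi$ and innovation variance $\phi$. As $\phi\to1$ we have $r\to1$, and the bound tends to the right-hand side of (5).

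When $n$ is much larger than $T$, admitting scale parameters changes the answer. In this regime we can find the exact constant.

**Theorem 4.** *If $T/n\to0$, whether or not $T$ is bounded, then*
$$1-e^*_T(n,T)\sim\frac{2(T-1)(T+2)}{nT}.$$
*This is attained by HA if $T\to\infty$. For fixed $T$ it is attained by*
$$(\det S)^{-1/T}\left\{\tfrac12\operatorname{tr}(\Omega S\Omega S)-(n+T+1-2/T)\operatorname{tr}(\Omega S)\right\}. \tag{7}$$

### 3.3 Asymptotic results for a single data matrix

The same limitation holds for the distribution of the estimator computed from one matrix $Y$, and it does not depend on propriety. For $\lambda>0$ and $\beta\in\mathbb R^{T-1}$, put
$$\Omega(\lambda,\beta)=\begin{pmatrix}\lambda+\|\beta\|^2&-\beta'\\-\beta&I\end{pmatrix}. \tag{8}$$
Each *known* value of $\beta$ defines a one-parameter model, with $A=E_{11}$ and $r=1$.

**Theorem 5.** *Let $n\to\infty$, with $T$ and the model allowed to depend on $n$.*

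*(a) Suppose $T=O(n)$. Let $\Omega(\lambda)$ be continuously differentiable, with true value $\lambda_0$, and put $A(\lambda)=\Sigma(\lambda_0)^{1/2}\dot\Omega(\lambda)\Sigma(\lambda_0)^{1/2}$. Assume that, for each $M$,*
$$\sup_{|\lambda-\lambda_0|\le M/\sqrt F}\frac{\|A(\lambda)-A(\lambda_0)\|}{\|A(\lambda_0)\|}\to0,$$
*as is automatic when $\Omega$ is affine in $\lambda$. Then, with probability tending to one, HA has a local minimiser $\widehat\lambda$, and*
$$\sqrt{e_{\mathrm{HA}}F}\,(\widehat\lambda-\lambda_0)\xrightarrow{\mathcal D}N(0,1).$$

*(b) Take any sequence of quadratic rules, proper or not, and let $\widehat\lambda_\beta$ minimise $Q\{Y,\Omega(\lambda,\beta)\}$ over $\lambda$. For every $z>0$,*
$$\limsup_{n\to\infty}\ \inf_{\lambda,\beta}\ \mathrm P_{\lambda,\beta}\left\{\sqrt{\frac{nF}{n+T}}\;|\widehat\lambda_\beta-\lambda|\le z\right\}\le\mathrm P\{|N(0,1)|\le z\}.$$
*Here the event is taken to fail if there is no unique minimiser.*

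By part (a), HA attains equality in part (b) when $T=O(n)$.

## 4 Numerical assessment

We take $n=200$ and $T=50$, as in [7]. Formula (4) becomes
$$e_{\mathrm{HA}}=\frac{(201+r)^2}{50857+653r}.$$

### 4.1 Autoregressive and moving average models

All the models in Table 1 have $r<1$, so $e_{\mathrm{HA}}$ lies between $0.792$ and $0.795$.

| Model | Parameter | Pairwise likelihood | HT | HW | HA |
|---|---|---|---|---|---|
| AR(1) | 0.3 | 0.88 | 0.78 | 0.34 | 0.79 |
| AR(1) | 0.6 | 0.80 | 0.38 | 0.14 | 0.79 |
| AR(1) | 0.9 | 0.86 | 0.07 | 0.03 | 0.79 |
| MA(1) | 0.3 | 0.59 | 0.85 | 0.48 | 0.79 |
| MA(1) | 0.6 | 0.21 | 0.76 | 0.49 | 0.79 |
| MA(1) | 0.9 | 0.11 | 0.73 | 0.55 | 0.79 |

*Table 1. Efficiency relative to maximum likelihood. The last column is calculated from (4). The other efficiencies are the simulation results of [7].*

### 4.2 Discussion

Over $0\le r\le50$, the minimum of $e_{\mathrm{HA}}$ is $0.754$, reached near $r=45$. This lower bound applies to every model, including fractionally differenced noise. By Theorem 2, no quadratic rule can guarantee more than $202/251\approx0.805$.

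The affine score is not best in every model. The total score does better near white noise, and pairwise likelihood does better for the autoregression. The advantage of HA is that its performance is known in advance.

## 5 Conclusions

The loss of efficiency of the total and matrix Hyvärinen scores has two parts. The strong dependence on the model comes from their choice of metric, and the affine score removes it. The remaining loss, about $T/(n+T)$, is incurred in some model by every rule that is quadratic in the precision matrix. A guarantee of 90%, for instance, requires at least about $9T$ series.

The bounds concern rules chosen before the model. They do not prevent a procedure tailored to one model, such as that of Anderson (1973) [1], from being efficient in that model.

Two cases remain open. When all models are admitted and $n/T$ tends to a finite limit greater than one, we have located $e^*_T$ only between $0.937$ and $1$ times $n/(n+T)$. Also, our bound for stationary models assumes orthogonal invariance, so it does not cover rules that exploit the order of the time points.

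## Appendix: Preliminaries

The Gaussian laws form a regular exponential family. Hence $K_\Omega$ is smooth, and (3) may be differentiated in $\Omega_0$ under the integral sign.

**Standard coordinates.** At a given $\Omega$, replace $Y$ by $Z=Y\Omega^{1/2}$ and each precision matrix or direction $B$ by $\Sigma^{1/2}B\Sigma^{1/2}$. Efficiencies are unchanged, the true precision becomes $I$, and $Z$ has independent standard normal entries. Put $W=Z'Z$. The likelihood score in direction $B$ is $s_B=-\frac12\operatorname{tr}\{B(W-nI)\}$. It satisfies $\mathrm E s_B^2=\frac n2\|B\|^2$, and differentiating (3) once gives
$$\mathrm E(U_As_B)=-K(A,B). \tag{9}$$

**Hermite expansions.** For a homogeneous polynomial $q$ in $Z$, let $[q]$ be obtained by replacing each power $z^k$ by the monic Hermite polynomial of degree $k$. Distinct monomials then become orthogonal, and $[\prod z_i^{k_i}]$ has second moment $\prod k_i!$. For $q$ of degree four,
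$$q=[q]+\tfrac12[\Delta q]+\mathrm Eq.$$
Counting monomials gives, for $i\ne j$,
$$\begin{gathered}\mathrm E[W_{ii}^2]^2=8n(n+2),\qquad \mathrm E[W_{ij}^2]^2=2n(n+1),\\ \mathrm E[W_{ii}W_{jj}]^2=4n^2,\qquad \mathrm E\big([W_{ij}^2]\,[W_{ii}W_{jj}]\big)=4n,\end{gathered} \tag{10}$$
where $\mathrm E[q]^2$ denotes the second moment of $[q]$. Terms belonging to different index sets $\{i,j\}$ are orthogonal.

**Lemma.** *On Euclidean space, or on a complete simply connected manifold of nonpositive curvature, let $k>0$ and the vector field $V$ be smooth. Suppose that $\operatorname{div}V\ge\delta k$ and $\|V\|\le ak$, with $a,\delta>0$. Then the integral $\Psi(R)$ of $k$ over the ball of radius $R$ about a fixed point satisfies*
$$\Psi(R)\ge\Psi(1)e^{\delta(R-1)/a}\qquad(R\ge1).$$

*Proof.* The divergence theorem gives $\delta\Psi(R)\le a\,d\Psi/dR$. ∎

## Appendix: Proof of Theorem 1

The rule HA has the same form in standard coordinates and after a rotation. We may therefore take $\Omega=I$ and $A=\operatorname{diag}(a_i)$, with $\|A\|=1$ and $(\operatorname{tr}A)^2=r$. Then
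$$U_A=q-(n+T+1)\operatorname{tr}(AW),$$
where
$$q=\operatorname{tr}(AW^2)=\sum_ia_iW_{ii}^2+\sum_{i<j}(a_i+a_j)W_{ij}^2 .$$
Since $\mathrm EW_{ii}^2=n(n+2)$ and $\mathrm EW_{ij}^2=n$ for $i\neq j$, we have $\mathrm EU_A=0$ and
$$K(A,A)=\sum_{i,j}a_ia_j\mathrm EW_{ij}^2=n(n+1+r). \tag{11}$$
This is positive, so HA is strictly proper.

Next, $\Delta W_{ii}^2=4(n+2)W_{ii}$ and $\Delta W_{ij}^2=2(W_{ii}+W_{jj})$. Hence
$$\tfrac12\Delta q=(2n+T+2)\operatorname{tr}(AW)+\operatorname{tr}A\operatorname{tr}W,$$
and
$$U_A=[q]+[\operatorname{tr}(BW)],\qquad B=(n+1)A+(\operatorname{tr}A)I .$$
The two terms are orthogonal. By (10), the first has variance $8n(n+2)+2n(n+1)(T-2+r)$. The second has variance $2n\{(n+1)^2+(2n+2+T)r\}$. Adding them,
$$J=2n\{(n+1)(n+T+3)+4+(3n+T+3)r\}. \tag{12}$$
Together with (11) and $F=n/2$, this proves (4).

By polarisation, the sensitivity, variability and Fisher forms are all linear combinations of $\operatorname{tr}(AB)$ and $\operatorname{tr}A\operatorname{tr}B$. If $\sigma^2$ is unknown, its direction is a multiple of $I$. Reparametrising $\sigma^2$ makes all the $\lambda$-directions traceless. The three matrices are then block diagonal, and their $\lambda$-blocks are given by the case $r=0$. ∎

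## Appendix: Proof of Theorem 2

**An information inequality.** Put $m=T-1$ and $A=E_{11}$, and consider the family (8). Write $Y=(x,Y_2)$, with $x$ the first column. The density is
$$p\propto\lambda^{n/2}\exp\{-\tfrac12\lambda\|x\|^2-\tfrac12\|Y_2-x\beta'\|^2\}.$$
Thus $\lambda\|x\|^2\sim\chi^2_n$, and $G=Y_2-x\beta'$ is a standard normal matrix independent of $x$.

Define $k(\lambda,\beta)=K_\Omega(A,A)$ and $v_j(\lambda,\beta)=K_\Omega(A,\partial\Omega/\partial\beta_j)$, evaluated at $\Omega(\lambda,\beta)$. With $U=U_A\{\Omega(\lambda,\beta)\}$, identity (3) reads
$$\mathrm E_{\lambda_0,\beta_0}U=k(\lambda_0,\beta_0)\{\lambda-\lambda_0+\|\beta-\beta_0\|^2\}+v(\lambda_0,\beta_0)'(\beta-\beta_0).$$
Differentiate with respect to $(\lambda_0,\beta_0)$ at $(\lambda,\beta)$. With the divergence taken in $\beta$,
$$\mathrm E\Big(U\frac{\partial_\lambda p}p\Big)=-k,\qquad \mathrm E\Big(U\frac{\nabla_\beta p}p\Big)=-v,\qquad \mathrm E\Big(U\frac{\Delta_\beta p}p\Big)=2mk-2\operatorname{div}v, \tag{13}$$
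$$\mathrm E\Big(U\frac{\partial^2_\lambda p}p\Big)=-2\partial_\lambda k. \tag{14}$$
The three multipliers of $U$ in (13) are
$$\tfrac12(n/\lambda-\|x\|^2),\qquad G'x,\qquad\|G'x\|^2-m\|x\|^2 .$$
Conditioning on $x$ shows that they are orthogonal, with variances $n/(2\lambda^2)$, $(n/\lambda)I$ and $2mn(n+2)/\lambda^2$. Since $F=n/(2\lambda^2)$, Bessel's inequality gives, wherever $e_Q>0$,
$$\frac1{e_Q}\ge1+\frac{\|v\|^2}{2\lambda k^2}+\frac m{n+2}\Big(1-\frac{\operatorname{div}v}{mk}\Big)^2. \tag{15}$$
For HT we have $v=k\beta$, and for HW we have $v=2k\beta$. Letting $\|\beta\|\to\infty$ shows that both have guaranteed efficiency zero.

**Proof of (5).** Suppose (5) fails. Then $k>0$ and $\sup_{\lambda,\beta}1/e_Q<1+m/(n+2)$. By (15), there are constants $\delta,C>0$, free of $(\lambda,\beta)$, such that
$$\operatorname{div}v\ge\delta k,\qquad\|v\|\le C\sqrt\lambda\,k .$$
Let $\Psi_\lambda(R)=\int_{\|\beta\|\le R}k(\lambda,\beta)\,d\beta$. The Lemma yields
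$$\Psi_\lambda(2)/\Psi_\lambda(1)\ge\exp\{\delta/(C\sqrt\lambda)\}. \tag{16}$$

On the other hand, $J=k^2/(e_QF)$ is at most a constant times $\lambda^2k^2$. The second moment of $\partial_\lambda^2p/p$ is a constant times $\lambda^{-4}$. Applying the Cauchy–Schwarz inequality to (14), we find $|\partial_\lambda\ln k|\le C_1/\lambda$. For $\lambda<1$ and all $\beta$, therefore,
$$\lambda^{C_1}\le k(\lambda,\beta)/k(1,\beta)\le\lambda^{-C_1}.$$
The ratio in (16) is thus at most $\lambda^{-2C_1}\Psi_1(2)/\Psi_1(1)$. This contradicts (16) as $\lambda\to0$, and proves (5). The upper bound in (6) follows because $r(\Omega,E_{11})=1$.

**The lower bounds.** Put $N=n+1$, $d_0=N(N+T+2)+4$ and $d_1=3N+T$. Then $e_{\mathrm{HA}}=(N+r)^2/(d_0+d_1r)$, and $Nd_1-2d_0=N(n-T-3)-8$. Hence
$$\frac1{e_{\mathrm{HA}}}-\frac1{e_0}\le\frac{r(Nd_1-2d_0)}{N(N+r)^2}\le\frac rN\,\mathbf 1\{n>T+3\}. \tag{17}$$
Multiply by $e_0e_{\mathrm{HA}}$, and use $e_{\mathrm{HA}}\le1$ and $N/(n+T+5)\le e_0\le N/(n+T+3)$. This gives the lower bound in (6).

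Finally, put $c=T/n$ and $y=r/n\le c$. Up to a factor $1+O(1/n)$, uniformly in $T$ and $r$, the quantity $(1+c)e_{\mathrm{HA}}$ equals
$$\frac{(1+y)^2}{1+y+2y/(1+c)}\ge\frac{(1+y)^3}{1+4y+y^2}.$$
The right-hand side is smallest at $y=\sqrt{10}-3$, where it exceeds $0.937$. ∎

## Appendix: Proof of Theorem 3

By invariance we may take $\Omega=\operatorname{diag}(\omega_i)$. Let $U=U_I(\Omega)$, in the original coordinates, and assume that $0<J<\infty$. Invariance under sign changes gives $K_\Omega(I,B)=\sum_i\kappa_iB_{ii}$ for some numbers $\kappa_i$. Put $u_i=\omega_i\kappa_i$. Differentiating (3) once,
$$\mathrm E(US_{ii})=2\kappa_i,\qquad\text{that is,}\qquad\mathrm E(UW_{ii})=2u_i. \tag{18}$$

Fix $i\ne j$ and put $h=\omega_j-\omega_i$. Rotating $\Omega$ through an angle $t$ in the $(i,j)$ plane gives
$$\Omega_t=\Omega+h\{\sin^2t\,(E_{ii}-E_{jj})+\sin t\cos t\,(E_{ij}+E_{ji})\}.$$
By (3) and invariance,
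$$\mathrm E_{\Omega_t}U=K_\Omega(I,\Omega_{-t}-\Omega)=h(\kappa_i-\kappa_j)\sin^2t .$$
Differentiating twice at $t=0$,
$$\mathrm E\big(U\{h^2S_{ij}^2-h(S_{ii}-S_{jj})\}\big)=2h(\kappa_i-\kappa_j).$$
If $h\ne0$, then (18) gives $\mathrm E(US_{ij}^2)=4(\kappa_i-\kappa_j)/h$. Since $[W_{ij}^2]=\omega_i\omega_jS_{ij}^2-W_{ii}-W_{jj}+n$, it follows that
$$\mathrm E\big(U\,[W_{ij}^2]\big)=2(u_i-u_j)\,\frac{\omega_i+\omega_j}{\omega_j-\omega_i}.$$
The left-hand side therefore has absolute value at least $2|u_i-u_j|$. This also holds when $h=0$, because exchanging the two coordinates then shows that $u_i=u_j$.

Apply Bessel's inequality with the orthogonal variables $[W_{ii}]$ and $[W_{ij}^2]$, $i<j$. By (10) and (18),
$$J\ge\frac2n\Big\{\sum_iu_i^2+\frac1{n+1}\sum_{i<j}(u_i-u_j)^2\Big\}=\frac2n\,u'Mu .$$
The matrix $M$ has eigenvalue $1$ on the constant vectors and $(n+T+1)/(n+1)$ on their orthogonal complement. With $w_i=1/\omega_i$, we have $K_\Omega(I,I)=u'w$ and $F=\frac n2\|w\|^2$. The Cauchy–Schwarz inequality now gives
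$$e_Q(\Omega,I)\le\frac{w'M^{-1}w}{\|w\|^2}=\frac rT+\Big(1-\frac rT\Big)\frac{n+1}{n+T+1}=\frac{n+1+r}{n+T+1}.\qquad∎$$

## Appendix: Proof of Theorem 4

**Attainment.** By passing to subsequences, it is enough to treat $T\to\infty$ and $T$ fixed. Inequality (17) gives $1-g_T(\mathrm{HA})\le(2T+4)/(n+1)$, which settles the first case.

For fixed $T$, put $\gamma=2/T$ and work in standard coordinates with $\|A\|=1$. The weight in (7) is then a constant multiple of $(\det W)^{-1/T}$. Its $j$th power turns the Wishart law with $n$ degrees of freedom into that with $n-j\gamma$, with total mass
$$m_j=\mathrm E(\det W)^{-j/T}=2^{-j}\prod_{i=0}^{T-1}\frac{\Gamma\{(n-i)/2-j/T\}}{\Gamma\{(n-i)/2\}} .$$
In particular, $m_2/m_1^2=1+\gamma/n+O(n^{-2})$.

Write $U^{(\nu)}$, $K_\nu$ and $J_\nu$ for the estimating function of HA and the expressions (11) and (12), with $\nu$ in place of $n$. Wishart moments are polynomials in the degrees of freedom, so unbiasedness, (9), (11) and (12) hold for all real $\nu>T-1$. Hence (7) is proper, with sensitivity $m_1K_{n-\gamma}$. For $\nu=n-2\gamma$ we have $U^{(n-\gamma)}=U^{(\nu)}-\gamma\operatorname{tr}(AW)$, so the variability is
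$$m_2\{J_\nu-4\gamma K_\nu+\gamma^2(\nu^2r+2\nu)\}=2n^3m_2\Big\{1+\frac{T+4+3r-8\gamma+\gamma^2r/2}n+O(n^{-2})\Big\}.$$
Also $K_{n-\gamma}=n^2\{1+(1+r-2\gamma)/n+O(n^{-2})\}$. Uniformly in $r$, the efficiency $e$ of (7) therefore satisfies
$$n(1/e-1)=T+2-3\gamma+r(1+\gamma^2/2)+O(1/n).$$
The leading term is largest at $r=T$, where it equals $2(T-1)(T+2)/T$.

**Optimality.** Let $\varepsilon=1-g_T(Q)$, which is positive by Theorem 2. We may assume $\varepsilon\le4T/n$, since otherwise there is nothing to prove. In particular $\varepsilon\to0$. Below, $C$ denotes absolute constants, and calculations at a point are made in standard coordinates. Put
$$\kappa(\Omega)=K_\Omega(\Omega,\Omega)/T,\qquad d=(T-1)(T+2)/2 .$$

*Step 1: the sensitivity is nearly scalar.* Regard $K$ as a positive definite operator on the symmetric matrices. By (9) and Bessel's inequality, $J\ge\frac2n\|KA\|^2$, so that
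$$1-\varepsilon\le\frac{\langle A,KA\rangle^2}{\|A\|^2\|KA\|^2}.$$
Let $k_\pm$ be the extreme eigenvalues of $K$, with orthonormal eigenvectors $A_\pm$. Taking $A=\sqrt{k_-}A_++\sqrt{k_+}A_-$ gives $1-\varepsilon\le4k_+k_-/(k_++k_-)^2$. Since $k_-\le\kappa\le k_+$,
$$\|K-\kappa\,\mathrm{id}\|_{\mathrm{op}}\le C\sqrt\varepsilon\,\kappa. \tag{19}$$

*Step 2: $\ln\kappa$ is Lipschitz.* Let $\partial_B$ denote the derivative with respect to $\Omega$ in direction $B$. Differentiating (3) twice,
$$M(A;B_1,B_2):=(\partial_{B_1}K)(A,B_2)+(\partial_{B_2}K)(A,B_1)=-\mathrm E(U_As_{B_1}s_{B_2}).$$
By (9), $U_A=-\{K(A,A)/F\}s_A+R_A$, where
$$\mathrm ER_A^2=(1-e_Q)J\le C\varepsilon\kappa^2\|A\|^2/n.$$
The moments of Gaussian quadratic forms satisfy $\mathrm E(s_As_{B_1}s_{B_2})=-n\operatorname{tr}(AB_1B_2)$ and $\mathrm Es_B^4\le Cn^2\|B\|^4$. Hence
$$|M(A;B_1,B_2)|\le C\kappa(1+\sqrt{n\varepsilon})\,\|A\|\|B_1\|\|B_2\| .$$
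Now
$$T\,\partial_B\kappa=M(I;I,B)-\tfrac12M(B;I,I)+2K(I,B),$$
and $n\varepsilon\le4T$. It follows that
$$|\partial_B\ln\kappa|\le C\sqrt T\,\|B\|. \tag{20}$$

*Step 3: choice of a point.* Let $\mathcal M$ be the set of positive definite matrices of determinant one, with metric $\operatorname{tr}\{(\Sigma B)^2\}$. It is a complete simply connected manifold of dimension $d$ and nonpositive curvature. Its geodesics through $I$ are $e^{tB}$, with $B$ traceless. If $B$ has eigenvalues $b_i$, the Jacobian of $B\mapsto e^B$ is
$$\prod_{i<j}\frac{\sinh x_{ij}}{x_{ij}},\qquad x_{ij}=\tfrac12|b_i-b_j|;$$
see Helgason (1978) [13]. Since $\sum_{i<j} x_{ij}\le\frac12T^{3/2}\|B\|$, a ball of radius $R$ has volume $O\{\exp(T^{3/2}R)\}$ as $R\to\infty$. By (20), the integral of $\kappa$ over that ball is $O\{\exp(CT^{3/2}R)\}$.

Define a vector field $V$ on $\mathcal M$ by $\langle V,B\rangle_\Omega=K_\Omega(\Omega,B)$ for tangent vectors $B$. By (19), $\|V\|\le C\sqrt{\varepsilon T}\,\kappa$. If $\operatorname{div}V\ge\delta\kappa$ everywhere, the Lemma forces $\delta\le C\sqrt\varepsilon\,T^2$. As $T^2\le2d$, there is therefore a point of $\mathcal M$ at which
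$$\operatorname{div}V\le C\sqrt\varepsilon\,d\,\kappa. \tag{21}$$

*Step 4: the scale direction at that point.* Take standard coordinates there, and let $U=U_I(I)$. For traceless $B$ put $\Omega_t=e^{tB}$. Then $I=\Omega_t-t\dot\Omega_t+\frac12t^2B^2+O(t^3)$, so (3) gives
$$\mathrm E_{\Omega_t}U=-t\langle V,\dot\Omega_t\rangle_{\Omega_t}+t^2\{K(B,B)+\tfrac12K(I,B^2)\}+O(t^3).$$
The likelihood ratio has second derivative $\frac14\{\operatorname{tr}(BW)\}^2-\frac12\operatorname{tr}(B^2W)$ at $t=0$. By (9), $\mathrm E\{U\operatorname{tr}(B^2W)\}=2K(I,B^2)$. Also, $[\{\operatorname{tr}(BW)\}^2]$ differs by a constant from $\{\operatorname{tr}(BW)\}^2-4\operatorname{tr}(B^2W)$. Differentiating twice therefore gives
$$\tfrac14\mathrm E\big(U\,[\{\operatorname{tr}(BW)\}^2]\big)=2K(B,B)-2\langle\nabla_BV,B\rangle,$$
where $\nabla$ is the covariant derivative.

Sum over an orthonormal basis of the traceless symmetric matrices, and put $H=\frac14[\operatorname{tr}(W^2)-(\operatorname{tr}W)^2/T]$. By (19) and (21),
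$$\mathrm E(UH)\ge2d\kappa(1-C\sqrt\varepsilon).$$
Since
$$4H=(1-1/T)\sum_i[W_{ii}^2]+2\sum_{i<j}[W_{ij}^2-W_{ii}W_{jj}/T],$$
formula (10) gives $\mathrm EH^2=\frac12dn(n+1-2/T)$. Moreover, $H$ is orthogonal to $s_I$, while $\mathrm E(Us_I)=-T\kappa$ and $F=nT/2$. Bessel's inequality yields
$$\frac1{1-\varepsilon}\ge\frac{JF}{T^2\kappa^2}\ge1+\frac{4d\,(1-C\sqrt\varepsilon)^2}{T(n+1)} .$$
Thus $\varepsilon\ge\{1-o(1)\}\,4d/(nT)$, uniformly in $Q$. ∎

## Appendix: Proof of Theorem 5

**Part (a).** Use standard coordinates at $\lambda_0$, and rescale $\lambda$ so that $A=A(\lambda_0)$ has norm one. For every symmetric $B$,
$$\mathrm{HA}(Z,I+B)-\mathrm{HA}(Z,I)=U_B+\tfrac12\|ZBZ'\|^2 .$$
Since $T=O(n)$, equations (11) and (12) give $\mathrm E\|ZBZ'\|^2\asymp n^2\|B\|^2$ and $\mathrm EU_B^2\asymp n^3\|B\|^2$.

At $\lambda=\lambda_0+h/\sqrt n$ we have $B=\{hA+R(h)\}/\sqrt n$, where
$$R(h)=\int_0^h\{A(\lambda_0+t/\sqrt n)-A\}\,dt.$$
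Apply the triangle inequality inside this integral and take expectations. On bounded sets of $h$, this shows that $\sup|U_{R(h)}|=o_p(n^{3/2})$ and $\sup\|ZR(h)Z'\|=o_p(n)$. The increment of HA, divided by $n$, therefore equals
$$h\,\frac{U_A}{n^{3/2}}+\frac{h^2}2\,\frac{\|ZAZ'\|^2}{n^2}+o_p(1), \tag{22}$$
uniformly on such sets.

All moments of $\|Z\|_{\mathrm{op}}/\sqrt n$ are bounded. The gradient of $\|ZAZ'\|^2$ is $4ZAWA$, so by the Gaussian Poincaré inequality its variance is $O(n^3)$. Hence $\|ZAZ'\|^2/K(A,A)\to1$ in probability.

For $U_A$ we use the second-order Poincaré inequality of Chatterjee (2009) [6]. It states that a centred smooth function $U$ of a standard normal vector, with variance $J$ and finite fourth moment, satisfies
$$d_{\mathrm{TV}}\{U/\sqrt J,N(0,1)\}\le\frac{2\sqrt5}J\,(\mathrm E\|\nabla U\|^4)^{1/4}(\mathrm E\|\nabla^2U\|_{\mathrm{op}}^4)^{1/4}.$$
Here $\|\nabla U_A\|\le C(\|Z\|_{\mathrm{op}}^3+n\|Z\|_{\mathrm{op}})$ and $\|\nabla^2U_A\|_{\mathrm{op}}\le C(\|Z\|_{\mathrm{op}}^2+n)$, so the bound is $O(n^{-1/2})$.

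By (22), with probability tending to one there is a local minimiser satisfying
$$\widehat\lambda-\lambda_0=-U_A/K(A,A)+o_p(n^{-1/2}).$$
The claim follows, because $J/K(A,A)^2=1/(e_{\mathrm{HA}}F)\asymp1/n$.

**Part (b).** A unique minimiser can exist only if $a_Y(E_{11},E_{11})>0$. The first-order condition then shows that $\widehat\lambda_\beta+\|\beta\|^2$ agrees with an affine function of $\beta$. Completing the square,
$$\widehat\lambda_\beta=c(Y)-\|\beta-b(Y)\|^2$$
for statistics $b$ and $c$ that do not depend on $\beta$. The rule must in effect estimate the squared error of $b(Y)$, a loss estimation problem of the kind studied by Johnstone (1988) [16].

We bound the infimum by an average over independent priors $\lambda\sim\chi_1^2$ and $\beta\sim N(0,I)$. Use the notation of the proof of Theorem 2, and put $s=1+\|x\|^2$. Given $Y$, the variables
$$X=s\lambda,\qquad\xi=\sqrt s\,(\beta-Y_2'x/s)$$
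are independent, with laws $\chi^2_{n+1}$ and $N(0,I_{T-1})$. The event in the theorem implies
$$\big|\,\widetilde c-\|\xi-\widetilde b\|^2-X\,\big|\le z\sqrt{2(n+T)}\;X/n,$$
where $\widetilde b$ and $\widetilde c$ depend only on $Y$.

Separating the component of $\xi$ along $\widetilde b$ shows that $\|\xi-\widetilde b\|^2+X$ is the sum of a $\chi^2_{n+T-1}$ variable and an independent variable. For any $\eta>0$, the posterior probability of the event is thus at most
$$\mathrm P\{\chi^2_{n+1}>(1+\eta)n\}+\sup_t\mathrm P\big\{|\chi^2_{n+T-1}-t|\le(1+\eta)z\sqrt{2(n+T)}\big\}.$$
This bound does not depend on $Y$. By the central limit theorem it tends to $\mathrm P\{|N(0,1)|\le(1+\eta)z\}$. Averaging over $Y$ and letting $\eta\to0$ completes the proof. ∎
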